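# A Short Soundness Proof for Multiplicative Factorization of Multi-Valued NIN-AND Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiplicative Factorization (MF) of Xiang and Jin encodes a multi-valued Non-Impeding Noisy-AND (NIN-AND) Tree (NAT) model with four types of gate MFs. Their soundness analysis passes through more than ten intermediate results. We establish soundness by one induction that treats the four types together and needs only the distributive law and a telescoping sum. The proof covers all NAT topologies and causal parameters, and it applies to the published potentials whenever the effect has at least three values. For a binary effect, we show that the published potentials can be inexact, and that the same proof gives exactness once one entry of the link potential for internal variables is set to zero.

## 1 Introduction

In a Bayesian Network (BN), the Conditional Probability Table (CPT) of an effect grows exponentially with the number of its causes. NAT models (Xiang and Jia 2007; Xiang 2012) generate such a table from linearly many parameters. To carry this saving into inference, Xiang and Jin (2016) replace the CPT by a product of small potentials over additional variables. Their main result (Theorem 3 there) is that summing out these variables returns the CPT.

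Their analysis divides each gate MF into two layers. It formulates a link potential trait and an output potential trait for each of four types of gate MFs, and verifies the traits with and without internal inputs. They report more than ten intermediate results, which the paper omits. The work also has a journal version (Xiang and Jin 2017) that we have not consulted, so our comparisons and our remarks on binary effects refer to the 2016 paper.

We give a complete proof that uses none of their results. Like their outline, it proceeds gate by gate, but it carries a single invariant. It establishes their theorem as stated for effects with three or more values. Their definitions also admit a binary effect, although they defer the study of binary models. In that case the statement is false in general, and we prove it after amending one table entry.

The telescoping sum that we use is the basis of the MF of noisy-MAX (Takikawa and D'Ambrosio 1999). Díez and Galán (2003) index its terms by a single auxiliary variable, and Savicky and Vomlel (2007) treat such sums as rank-one decompositions. Viewing NAT gates as maxima and minima, with an extra value that signals inactive causes, is an idea found in the de-causalization of Xiang and Loker (2018). Our contribution is the short argument for a whole NAT, together with the binary case.

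Sec. 2 defines NAT models and Sec. 3 explains the idea of the proof. Sec. 4 specifies the MF. Soundness is proved in Sec. 5, and the binary counterexample is given in Sec. 6.

## 2 Background

The effect $e$ has values $e^0,\dots,e^\eta$ $(\eta\ge1)$, which we identify with $D=\{0,\dots,\eta\}$. Each cause $c_i$ $(i=1,\dots,n)$ has one *inactive* value $c_i^0$ and finitely many *active* values. For each active value $c_i^l$, the model specifies the distribution $P(e^k\leftarrow c_i^l)$, $k\in D$, of the effect when no other cause is active. We write $\delta_k$ for the indicator function of $k$, and $p(A)$ for $\sum_{k\in A}p(k)$.

A NAT is a directed tree whose roots are the causes and whose other nodes are *gates*. Each node is an *input* of exactly one gate, except for the *leaf* gate, which feeds none. The leaf gate has level 1, and a gate feeding a gate of level $t$ has level $t+1$. A gate is *dual* or *direct*, and the types alternate between levels. With each gate we associate the sets

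$$
T_0=D,\qquad
T_j=\begin{cases}\{0,\dots,j-1\}&\text{for a dual gate,}\\ \{j,\dots,\eta\}&\text{for a direct gate}\end{cases}
\qquad(j=1,\dots,\eta).
$$

Given a configuration of the causes, call a gate *active* if one of its inputs is active. Each active node $u$ has a distribution $p_u$ on $D$. For a cause with value $c_i^l$, it is $p_u(k)=P(e^k\leftarrow c_i^l)$. An active gate $g$ multiplies the probabilities of its input events, with inactive inputs left out:

$$
p_g(T_r)=\prod_{u\text{ active input of }g}p_u(T_r)\qquad(r=0,\dots,\eta).\tag{1}
$$

The sets on both sides are those of $g$. Equivalently, $p_g$ is the distribution of the maximum (dual) or minimum (direct) of independent draws from these $p_u$. The CPT $P(e|c_1,\dots,c_n)$ is $p_g$ if the leaf gate $g$ is active, and is $\delta_0$ otherwise.

## 3 Technical Issues

Two features complicate the analysis of the MF. First, the output variable of a gate is linked to all $\eta$ auxiliary variables of the next gate, so the graph is multiply connected. Second, the four types of gate MFs have different domains and potentials.

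Neither needs a separate analysis. The family potential of a gate vanishes outside at most $\eta+2$ configurations of its auxiliary variables, so the links need only be evaluated at those configurations. There, every input behaves in the same way, whatever the gate type and whether the input is a cause or a gate. An active input contributes the probability of a set, and an inactive input contributes the factor 1.

## 4 MF of NAT Models

This section restates the construction of Xiang and Jin (2016) in compact form.

**[Variables]** Each gate receives one of the gate MFs MDu, MDi, EDu and EDi by Table 1. It has auxiliary variables $d_1,\dots,d_\eta$, with domain $\{0,1\}$ in MDu and $\{0,1,2\}$ otherwise. It also has an output variable, with domain $D$ in MDu and MDi, and domain $D\cup\{\omega\}$ in EDu and EDi, where $\omega=\eta+1$. The output variable of the leaf gate is $e$. The other output variables are *internal*.

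Table 1: Assignment of gate MFs

| level | dual gate | direct gate |
|---|---|---|
| 1 | MDu | MDi |
| 2 | EDu | MDi |
| 3 or higher | EDu | EDi |

**[Link potentials]** For each $j$, a gate has a *clink* potential $f(d_j,c)$ for each input cause $c$. It also has an *ilink* potential $f(d_j,b)$ for the output variable $b$ of each input gate. Table 2 gives both, collected from Tables 1, 2, 5, 6 and 7 of Xiang and Jin (2016). In MDu, the last row and the value $\omega$ are absent.

Table 2: Link potentials, where $T_j$ belongs to the receiving gate

| $d_j$ | clink, $c$ inactive | clink, $c$ active | ilink: the indicator of |
|---|---|---|---|
| 0 | 1 | $p_c(T_j)$ | $b\in T_j\cup\{\omega\}$ |
| 1 | 1 | 1 | $b\in D$ |
| 2 | 1 | 0 | $b\in\{\omega\}$ |

**[Family potentials]** A gate with output variable $h$ has a *family* potential $f(d_1,\dots,d_\eta,h)$. It is zero unless $(d_1,\dots,d_\eta)$ is one of the following configurations:

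- $x^0=(1,\dots,1)$;
- $x^j$ $(j=1,\dots,\eta)$, which has 0 in position $j$ and 1 elsewhere;
- $x^*=(2,0,\dots,0)$, which does not occur in MDu.

Let $R$ be the set of these indices, so $R=\{0,\dots,\eta\}$ in MDu and $R=\{0,\dots,\eta,*\}$ otherwise. Table 3 lists the functions $\varphi_r(h)=f(x^r,h)$, collected from Tables 1, 2, 6 and 8 of Xiang and Jin (2016). We add a last column with their sum, in which the $\varphi_j$ telescope.

Table 3: Family potentials and their sums

| gate MF | $\varphi_0$ | $\varphi_j\ (1\le j\le\eta)$ | $\varphi_*$ | $\sigma=\sum_{r\in R}\varphi_r$ |
|---|---|---|---|---|
| MDu | $\delta_\eta$ | $\delta_{j-1}-\delta_j$ | none | $\delta_0$ |
| EDu | $\delta_\eta$ | $\delta_{j-1}-\delta_j$ | $\delta_\eta-\delta_0+\delta_\omega$ | $\delta_\eta+\delta_\omega$ |
| MDi | $\delta_0$ | $\delta_j-\delta_{j-1}$ | $\delta_0-\delta_\eta$ | $\delta_0$ |
| EDi | $\delta_0$ | $\delta_j-\delta_{j-1}$ | $\delta_0-\delta_\eta+\delta_\omega$ | $\delta_0+\delta_\omega$ |

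The Marginalized Potential Product (MPP) $f(e,c_1,\dots,c_n)$ is the product of all these potentials, summed over all auxiliary and internal variables.

## 5 Soundness

**Theorem 1** *Consider any NAT model and its MF. If $\eta\ge2$, leave the MF unchanged. If $\eta=1$, set the entry $f(d_1=0,\,b=\omega)$ to 0 in each ilink potential that has it. Then the MPP satisfies*
$$f(e,c_1,\dots,c_n)=P(e|c_1,\dots,c_n).$$

*Proof.* Fix a configuration of the causes. Put $T_*=\{\omega\}$ and $p_u(\omega)=0$ for active $u$. Then (1) also holds for $r=*$, with both sides zero.

For a gate $g$, multiply the potentials of $g$ and of all its ancestral gates, and sum out their auxiliary and output variables, except the output variable of $g$. Call the resulting function $m_g$. We claim that

$$
m_g=\begin{cases}p_g&\text{if $g$ is active,}\\ \sigma_g&\text{if $g$ is inactive,}\end{cases}\tag{2}
$$

where $\sigma_g$ is the sum in Table 3. For the leaf gate, $m_g$ is the MPP and $\sigma_g=\delta_0$, so (2) proves the theorem.

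We use induction from the roots to the leaf. Assume (2) for the input gates of $g$, if there are any. Below, $R$, $T_r$ and $\varphi_r$ belong to $g$. Since distinct inputs have disjoint subtrees, the distributive law gives

$$
m_g=\sum_{r\in R}\varphi_r\prod_{u\text{ input of }g}w_u(r),\qquad
w_u(r)=\begin{cases}\prod_j f(x^r_j,u)&\text{for a cause }u,\\[2pt] \sum_b m_u(b)\prod_j f(x^r_j,b)&\text{for a gate }u.\end{cases}\tag{3}
$$

**[Inputs]** We show that, for every $r\in R$,

$$
w_u(r)=\begin{cases}p_u(T_r)&\text{if $u$ is active,}\\ 1&\text{if $u$ is inactive.}\end{cases}\tag{4}
$$

For a cause, this is read off Table 2. If $u$ is inactive, all factors are 1. If $u$ is active, the product is $1$, $p_u(T_j)$ or $0$ for $r=0$, $j$ or $*$, respectively.

For a gate $u$, the product $\prod_j f(x^r_j,b)$ is the indicator of an intersection of sets from Table 2. This intersection is $D$ for $r=0$ and $\{\omega\}$ for $r=*$. For $r=j$ it is $T_j$, because $\omega$ is excluded by a coordinate of $x^j$ equal to 1 when $\eta\ge2$, and by the amended entry when $\eta=1$. Hence $w_u(r)=m_u(T_r)$, which gives (4) for active $u$ by (2).

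For inactive $u$ we have $m_u=\sigma_u$. By Table 1, this is $\delta_0$ if $g$ has MDu, $\delta_0+\delta_\omega$ if $g$ has EDu, and $\delta_\eta+\delta_\omega$ if $g$ is direct. The sets $T_0,\dots,T_\eta$ all contain $0$ if $g$ is dual and all contain $\eta$ if $g$ is direct, and none contains $\omega$. The set $T_*$, unused in MDu, contains only $\omega$. Thus $\sigma_u(T_r)=1$ for all $r\in R$, and (4) is proved.

**[Output]** If $g$ is inactive, so are all its inputs, and (3) and (4) give $m_g=\sum_r\varphi_r=\sigma_g$. If $g$ is active, then (3), (4) and (1) give

$$
m_g=\sum_{r\in R}p_g(T_r)\,\varphi_r=\sum_{k\in D}p_g(k)\sum_{r:\,k\in T_r}\varphi_r .
$$

The inner sum is

$$
\delta_\eta+\sum_{j=k+1}^{\eta}(\delta_{j-1}-\delta_j)\quad\text{(dual)}\qquad\text{or}\qquad
\delta_0+\sum_{j=1}^{k}(\delta_j-\delta_{j-1})\quad\text{(direct)}.
$$

Both telescope to $\delta_k$. Therefore $m_g=p_g$, and (2) holds. ∎

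For $\eta\ge2$, Theorem 1 is Theorem 3 of Xiang and Jin (2016). A single gate has no ilinks and needs no amendment. Their soundness results for standalone dual and direct gates (Corollary 1 and Theorem 2 there) are therefore special cases, for every $\eta\ge1$.

## 6 MF with a Binary Effect

The proof uses $\eta\ge2$ only once, to exclude $\omega$ at the configurations $x^j$. When $\eta=1$, no second auxiliary variable is available to do this, and the amendment cannot be dropped.

**Proposition 1** *For $\eta=1$, there is a NAT model with three causes whose unamended MF is not exact.*

*Proof.* Let $c_1$ and $c_2$ feed a dual gate $u$, and let $u$ and $c_3$ feed a direct leaf gate. The gate MFs are EDu and MDi. Let only $c_3$ be active, with $P(e^1\leftarrow c_3^1)=q>0$. The CPT then assigns probability $q$ to $e^1$.

All clink factors of $u$ are 1, so $m_u=\delta_1+\delta_\omega$. For $r=0,1,*$, the unamended ilink potential selects the sets $\{0,1\}$, $\{1,\omega\}$ and $\{\omega\}$. Hence $w_u$ takes the values $1,2,1$, while $w_{c_3}$ takes the values $1,q,0$. By (3), the MPP is $\delta_0+2q(\delta_1-\delta_0)$, which assigns $2q$ to $e^1$. ∎

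The MPP in this example sums to 1, so normalization does not remove the error.

## 7 Conclusion

We have proved the soundness of the MF of multi-valued NAT models by a single induction. An active gate passes on its distribution. An inactive gate passes on the sum $\sigma$ of its family potential, which the next gate reads as the factor 1. This invariant replaces the separate link and output potential traits of the four gate MFs. The published MF is exact for every NAT model whose effect has at least three values. With a binary effect it can fail, and zeroing one ilink entry makes it exact.
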